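# Sharp Network Exponents in Eigenvalue-Based Error Bounds for the Distributed Subgradient Method Under Random Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract**—For the constant-stepsize distributed subgradient method with bounded subgradients and i.i.d. symmetric consensus matrices, Matei and Baras state an error bound proportional to $N^{3/2}m/(1-\eta)$. Here $N$ is the number of agents and $\eta$ is the expected second largest eigenvalue modulus of a product of $m$ consensus matrices. We determine the correct power of $N$ in two regimes. If the self-weights are only required to be at least $1/N$, the worst-case factor has order exactly $N^3$ for every $m\ge2$. In particular, the stated bound fails, already for two matchings on a path. If $m$ is fixed and the self-weights are bounded below by a constant, the exponent $3/2$ can be lowered to $1+\varepsilon$ for every $\varepsilon>0$, but not below $1$. This follows from a comparison theorem: the eigenvalue gap of such a product exceeds that of the average of its factors by at most a factor $N^{o(1)}$.

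**Index Terms**—Distributed optimization, gossip, lower bounds, products of stochastic matrices.

## I. INTRODUCTION

In the distributed subgradient method of [2], $N$ agents minimize a sum of convex functions by combining local averaging with local subgradient steps. Matei and Baras [1] study the method under i.i.d. topologies. For stepsize $\alpha$ and subgradients bounded by $\varphi$, their Corollary 4.1 bounds the best expected cost error of each agent by

$$3\alpha\varphi^2N^{3/2}\frac{m}{1-\eta}+\frac{\alpha\varphi^2N}{2},\tag{1}$$

where $\eta$ is the expected second largest eigenvalue modulus (SLEM) of a product of $m$ consecutive consensus matrices. They propose $m/(1-\eta)$ as a criterion for designing the distribution of the topology.

The derivation of (1) uses the norm of the product on the disagreement subspace, which [1, Remark 3.2] equates with the SLEM. A product of symmetric matrices need not be symmetric, however, and its SLEM can be much smaller than that norm. *Our goal is to find what the eigenvalue criterion actually guarantees.* We prove the following.

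- Two weighted matchings on a path, with self-weights at least $1/N$, give $m/(1-\eta)=4$ and error at least $\alpha\varphi^2N^3/158$. This violates (1) for $N\ge160$.
- With self-weights at least $1/N$, the error never exceeds $\alpha\varphi^2N^3m/(1-\eta)$.
- With self-weights at least $\delta$, the error is at most $C(m,\delta,\varepsilon)\,\alpha\varphi^2N^{1+\varepsilon}m/(1-\eta)$. No exponent below $1$ is possible.

Other analyses of random topologies, such as [3] and [4], use mean-square contraction. The comparisons of systematic and random scans in [5], extended to general reversible updates in [6], concern operator norms. They therefore do not tell us what a small SLEM implies. The closest work on eigenvalues that we know is by Mehta and Schulman [7]. They bound the eigenvalue gap of a doubly stochastic matrix by $O(N\sqrt{\lambda})$, where $\lambda$ is the gap of its symmetric part. They also show that a polynomial loss in $N$ is unavoidable in general. Proposition 3.2 below shows that the loss is subpolynomial, with linear dependence on the symmetric gap, for bounded products of symmetric stochastic matrices whose diagonals are bounded below.

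*Notations:* A prime denotes transposition, $V=\{1,\dots,N\}$ with $N\ge2$, and $J=\mathbf 1\mathbf 1'/N$. The SLEM of a doubly stochastic matrix $P$ is the spectral radius of $P-J$. The principal submatrix of $X$ on $U\subseteq V$ is $X_U$. Matrices with zero row and column sums are inverted on $\mathbf 1^\perp$, and the inverse is extended by zero.

*Paper Structure:* Section II fixes the model. Section III compares the error, the mean matrix and the eigenvalues of products. Section IV contains the main theorems, and Section V specializes them to gossip.

## II. PROBLEM FORMULATION

### A. Communication Model

*Assumption 2.1:* The matrices $A(k)$ are i.i.d. on a finite set of symmetric stochastic matrices with positive diagonals. Their mean $\bar A$ is irreducible.

The diagonal entries are called *self-weights*, and $\delta>0$ denotes a lower bound on them. Let $\kappa$ be one plus the smallest eigenvalue of any matrix in the set, so that $\kappa\ge2\delta$. Each matrix $A$ in the set satisfies

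$$I-A^2\succeq\kappa(I-A).\tag{2}$$

Let $\gamma$ be the smallest positive eigenvalue of $I-\bar A$. Put $Z=(I-\bar A)^{-1}$ and $K=\operatorname{tr}Z$, which is Kemeny's constant of $\bar A$. Finally, let

$$\eta=E\big[\operatorname{SLEM}(A(m-1)\cdots A(0))\big],\qquad \tau=\frac m{1-\eta},$$

where $m$ is such that $\eta<1$.

### B. Optimization Model

*Assumption 2.2:* The functions $f_i:\mathbb R^n\to\mathbb R$ are convex, their subgradients have norm at most $\varphi$, and $f=\sum_if_i$ attains its minimum $f^*$ at a point $x^*$.

From deterministic initial points, the agents iterate

$$x_i(k+1)=\sum_ja_{ij}(k)x_j(k)-\alpha d_i(k),\qquad d_i(k)\in\partial f_i(x_i(k)),\tag{3}$$

with $A(k)$ independent of the current estimates. The performance metric, as in [1], is

$$\Delta_i=\inf_{k\ge0}E[f(x_i(k))]-f^*.$$

Both assumptions are in force whenever we discuss (3).

## III. PRELIMINARY RESULTS

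We first relate the error to $\bar A$, and then relate $\bar A$ to the eigenvalues of products.

*Remark 3.1:* If $P$ is irreducible and stochastic, $i\ne j$, and $(I-P)u=e_i-e_j$, then $u$ is largest at $i$ and smallest at $j$. Indeed, $j$ cannot be a maximizer. If $i$ were not one either, the set of maximizers would be closed under $P$, contradicting irreducibility. Minimizers are treated in the same way.

*Lemma 3.1:* Every agent satisfies

$$\Delta_i\le\alpha\varphi^2N\Big(K+\frac1\kappa\Big),\tag{4}$$

$$\Delta_i\le\alpha\varphi^2N\,\frac{6\log N+16}{\kappa\gamma}.\tag{5}$$

*Proof:* Fix $i$. Let $h_j$ solve $(I-\bar A)h_j=e_i-e_j$ with $h_j(j)=0$. Then $h_j\ge0$ by Remark 3.1. Also $\mathbf 1'h_j=N(Z_{jj}-Z_{ji})$, so $\sum_j\mathbf 1'h_j=NK$. Define

$$\mathcal V=\frac1{2\alpha}\sum_l\|x_l-x^*\|^2+\sum_{j,l}h_j(l)f_j(x_l).$$

This function is bounded below, since its second term is Lipschitz. For scalars $y,d$ and $-1<a\le1$,

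$$(ay-\alpha d)^2\le y^2-2\alpha dy+\frac{2\alpha^2d^2}{1+a}.$$

Apply this in an eigenbasis of $A(k)$ and use the subgradient inequality. The first term of $\mathcal V$ then increases in one step by at most $f^*-\sum_jf_j(x_j)+\alpha\varphi^2N/\kappa$.

Convexity gives $f_j(x_l(k+1))\le\sum_sa_{ls}(k)f_j(x_s(k))+\alpha\varphi^2$. Hence the conditional expected increase of the second term is at most $\sum_jf_j(x_j)-f(x_i)+\alpha\varphi^2NK$. Adding the two estimates and averaging over time proves (4).

Inequality (5) follows the usual argument [1], [3]. By (2), $\kappa\gamma\le1$, and each row of $A(t-1)\cdots A(0)-J$ has expected $\ell_1$ norm at most $\min\{2,\sqrt Ne^{-\kappa\gamma t/2}\}$. These numbers sum over $t\ge0$ to at most $(2\log N+5)/(\kappa\gamma)$. Let $\bar x$ be the average estimate and $z_j=x_j-\bar x$. Unrolling (3) gives

$$\limsup_kE\|z_j(k)\|\le\alpha\varphi\,\frac{2\log N+5}{\kappa\gamma}.$$

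Moreover,

$$\|\bar x(k+1)-x^*\|^2\le\|\bar x(k)-x^*\|^2-\frac{2\alpha}N\Big(f(\bar x(k))-f^*-2\varphi\sum_j\|z_j(k)\|\Big)+\alpha^2\varphi^2.$$

Take expectations, average over time and use $f(x_i)\le f(\bar x)+N\varphi\|z_i\|$. ∎

*Lemma 3.2:* If $\gamma\le\min\{\delta,1/2\}$, there are scalar costs satisfying Assumption 2.2, a common initial point and an agent $i$ such that $\Delta_i\ge\alpha\varphi^2N/(32\gamma)$.

*Proof:* Choose $v\perp\mathbf 1$ and $i$ with $\bar Av=(1-\gamma)v$ and $v_i=\|v\|_\infty=1$. Put $R=\alpha\varphi/(2\gamma)$. Let the derivative of $f_j$ be $(\gamma/\alpha)(x-Rv_j)$, clipped to $[-\varphi,\varphi]$, and start all agents at $R$.

No clipping occurs on $[-R,R]^N$, where (3) becomes

$$x(k+1)=(A(k)-\gamma I)x(k)+\gamma Rv.$$

This cube is invariant, because $A(k)-\gamma I$ is nonnegative with row sums $1-\gamma$. Therefore

$$E[x_i(k)]=R(1-\gamma)^k+\frac R2\big(1-(1-2\gamma)^k\big)\ge\frac R2.$$

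On $[-R,R]$ we have $f(x)-f^*=N\gamma x^2/(2\alpha)$. Jensen's inequality finishes the proof. ∎

Now let $B_1,\dots,B_m$ be deterministic symmetric stochastic matrices with self-weights at least $\delta$, satisfying (2) with some $\kappa\ge2\delta$. Write

$$P=B_m\cdots B_1,\quad L=I-P,\quad g=1-\operatorname{SLEM}(P),\quad H_l=I-B_l,\quad S=\sum_lH_l.$$

The matrix $S$ is a weighted graph Laplacian. Apart from one zero, all eigenvalues of $L$ have real part at least $g$. Fix $\Lambda\ge\max_xS_{xx}$ and put $b=4(1+\Lambda)^2/\delta$. The choice $\Lambda=m$ is always admissible.

*Lemma 3.3:* For all real vectors $v,w$, we have $v'Lv\ge0$ and

$$(w'Lv)^2\le\frac2\kappa(w'Sw)(v'Lv),\tag{6}$$

$$v'Sv\le b\,v'Lv.\tag{7}$$

*Proof:* Let $v_0=v$, $v_l=B_lv_{l-1}$ and $D=\sum_lv_{l-1}'H_lv_{l-1}$. By (2),

$$\kappa D\le\|v\|^2-\|Pv\|^2\le2v'Lv.$$

Since $Lv=\sum_lH_lv_{l-1}$, Cauchy–Schwarz gives (6).

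For every $l$, the difference $|v(x)-v_{l-1}(x)|$ is at most

$$u_x=\sum_s\sum_{y\ne x}(B_s)_{xy}|v_{s-1}(x)-v_{s-1}(y)|.$$

Cauchy–Schwarz gives $\|u\|^2\le2\Lambda D$. Consequently,

$$\sum_l(v-v_{l-1})'H_l(v-v_{l-1})\le2\Lambda\|u\|^2\le4\Lambda^2D.$$

The triangle inequality yields $v'Sv\le(1+2\Lambda)^2D$, which implies (7). ∎

*Proposition 3.1:* Under Assumption 2.1, $K\le(N-1)\min\{N-1,\,2/\kappa\}\,\tau$.

*Proof:* First consider a product with $g>0$. Then $P$ is irreducible, both $S$ and $Y=(L+L')/2$ are positive definite on $\mathbf 1^\perp$, and $\operatorname{tr}L^{-1}\le(N-1)/g$.

For $u\perp\mathbf 1$, take $v=L^{-1}u$ and $w=S^{-1}u$ in (6). This gives $u'S^{-1}u\le(2/\kappa)u'L^{-1}u$, and hence

$$g\operatorname{tr}S^{-1}\le2(N-1)/\kappa.\tag{8}$$

Next let $e=e_i-e_j$ with $i\ne j$. Let $c$ be the minimum of $\sum_{x\in U,y\notin U}P_{xy}$ over sets $U$ containing $i$ but not $j$. Double stochasticity makes the flows across a cut equal in both directions. For $u=L^{-1}e$ and a minimizing $U$, Remark 3.1 gives

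$$1=\sum_{x\in U}(Lu)_x=\sum_{x\notin U,\,y\in U}P_{xy}u_y-\sum_{x\in U,\,y\notin U}P_{xy}u_y\le c\,e'L^{-1}e.$$

For any vector $v$, its entries divide the interval between $v_i$ and $v_j$ into at most $N-1$ pieces. Each piece defines a cut separating $i$ from $j$. Thus $v'Yv$ is at least $c$ times the sum of the squared lengths of the pieces, so $v'Yv\ge c(e'v)^2/(N-1)$. Taking $v=Y^{-1}e$, we obtain

$$e'Y^{-1}e\le(N-1)/c\le(N-1)\,e'L^{-1}e.$$

Summing over all pairs $i,j$ gives

$$g\operatorname{tr}Y^{-1}\le(N-1)^2.\tag{9}$$

Now let the factors be random. Let $X$ be $S$ or $Y$, and let $C_X$ be the corresponding right side of (8) or (9). In both cases $EX\preceq m(I-\bar A)$, since $EY=I-\bar A^m$. When $g>0$, Cauchy–Schwarz gives $K^2\le\operatorname{tr}(X^{-1})\operatorname{tr}(ZXZ)$, so

$$gK^2\le C_X\operatorname{tr}(ZXZ).$$

This also holds when $g=0$. Taking expectations gives $(1-\eta)K^2\le C_XmK$. ∎

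The rest of this section removes the polynomial loss when $b$ is bounded. We will find many disjoint sets of agents, each contributing a fixed amount to the trace of a matrix exponential of $L$. A large gap $g$ would force that trace to be close to one.

For nonempty $U\subseteq V$, let $\sigma_1(U)\le\sigma_2(U)\le\cdots$ be the eigenvalues of $S_U$, and write $\sigma_k=\sigma_k(V)$. Let $\nu(U,t)$ be the largest number of disjoint nonempty sets $W\subseteq U$ with $\sigma_1(W)\le t$.

The first step uses the variational method of Donsker and Varadhan [11].

*Lemma 3.4:* The matrix $L_U$ has a real eigenvalue in $[0,b\,\sigma_1(U)]$.

*Proof:* Choose a unit vector $v\ge0$, supported in $U$, with $v'Sv=\sigma_1(U)$. We claim that each factor $B$ and each positive vector $h$ satisfy

$$\sum_xv_x^2\log\frac{(Bh)_x}{h_x}\ge-\frac4\delta\,v'(I-B)v.\tag{10}$$

For $v_x>0$ and $y\ne x$, put $\theta_{xy}=(1-v_y^2/v_x^2)_+$ and $q_{xy}=B_{xy}(1-\theta_{xy})$. Choose $q_{xx}$ so that the row sums to one. Jensen's inequality and $\log s\le s-1$ give

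$$\log\frac{(Bh)_x}{h_x}\ge\sum_yq_{xy}\log\frac{h_y}{h_x}-\sum_{y:\,B_{xy}>0}\frac{(q_{xy}-B_{xy})^2}{B_{xy}}.$$

The last sum equals

$$\sum_{y\ne x}B_{xy}\theta_{xy}^2+\frac1{B_{xx}}\Big(\sum_{y\ne x}B_{xy}\theta_{xy}\Big)^2\le\frac1\delta\sum_{y\ne x}B_{xy}\theta_{xy}^2.$$

Multiply by $v_x^2$ and sum over $x$. The terms containing $\log(h_y/h_x)$ cancel, since $v_x^2q_{xy}$ is symmetric. The bound $v_x\theta_{xy}\le2(v_x-v_y)_+$ now proves (10).

Applying (10) to $h,B_1h,B_2B_1h,\dots$ and adding gives

$$\sum_xv_x^2\log\frac{(Ph)_x}{h_x}\ge-b\,\sigma_1(U).$$

Let $r\le1$ be the Perron eigenvalue of $P_U$, and let $\rho>r$. Take $h=(\rho I-P_U)^{-1}\mathbf 1$ on $U$ and $h=1$ elsewhere. Then $Ph\le\rho h$ on $U$, so $\rho\ge e^{-b\sigma_1(U)}$. Letting $\rho\downarrow r$ gives $1-r\le b\,\sigma_1(U)$. ∎

The next lemma adapts the Gaussian rounding of [12] to principal submatrices.

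*Lemma 3.5:* There is an absolute positive integer $C_0$ such that, for every integer $j\ge2$ and every $U$ with $|U|\ge k=C_0j^2$,

$$\nu\big(U,\;C_0(\log j)^2\sigma_k(U)\big)\ge j/2.$$

*Proof:* In this proof $c$ and $C$ denote absolute constants independent of $C_0$. We need two facts about $j$ independent standard normal variables.

First, their largest square has mean at most $C\log j$. Second, the squared gap between the two largest has mean at least $c/\log j$. To see the latter, condition on the second largest being $s$. The largest is then a normal variable conditioned to exceed $s$, whose density is at most $1+s_+$. With probability at least $1/2$, we have $s\le C\sqrt{\log j}$.

Let $\xi_1,\dots,\xi_j$ be independent standard Gaussian vectors in the span of the first $k$ eigenvectors of $S_U$, extended by zero. Define, coordinatewise,

$$\psi_a=\Big(\xi_a-\max_{l\ne a}\xi_l\Big)_+.$$

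These vectors have disjoint supports in $U$. The coordinate variances of $\xi_a$ sum to $k$. Symmetry and the second fact therefore give

$$\omega:=E\|\psi_a\|^2\ge\frac{ck}{j\log j}.$$

For each pair $x,y$, at most two of the differences $\psi_a(x)-\psi_a(y)$ are nonzero. Each has modulus at most $2\max_l|\xi_l(x)-\xi_l(y)|$. By the first fact,

$$E[\psi_a'S\psi_a]\le\frac{C\log j}{j}\,k\sigma_k(U)\le C(\log j)^2\sigma_k(U)\,\omega.$$

The function $\|\psi_a\|$ is $\sqrt2$-Lipschitz in $(\xi_1,\dots,\xi_j)$. By the Gaussian Poincaré inequality, its variance is at most $2$. For large $C_0$ we have $\omega\ge50$, and Chebyshev's inequality gives $\|\psi_a\|^2\ge\omega/4$ with probability at least $3/4$. Also, $\psi_a'S\psi_a$ is at most four times its mean with probability at least $3/4$.

Hence some realization has at least $j/2$ nonzero vectors $\psi_a$ with Rayleigh quotient at most $16C(\log j)^2\sigma_k(U)$. For $C_0\ge16C$, their supports are the required sets. ∎

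We will use Turán's second main theorem [13, Ch. 5] in the following form. If $z_1,\dots,z_Q\in\mathbb C$ have largest modulus $1$ and $M\ge0$ is an integer, then

$$\max_{M<l\le M+Q}\Big|\sum_{k=1}^Qz_k^l\Big|\ge\Big(\frac Q{8e(M+Q)}\Big)^Q.\tag{11}$$

*Lemma 3.6:* For every integer $d\ge1$ there are an integer $T$ and a number $c_0>0$, depending only on $b$ and $d$, with the following property. Suppose that $t>0$, $\sigma_1(U)\le t$, and

$$\nu(U,2^lt)\le4\cdot2^{l(d+1)}\quad\text{for all integers }l\ge0.\tag{12}$$

Then $\sum_{l=1}^T\operatorname{tr}\exp(-lL_U/t)\ge c_0$.

*Proof:* By (12), $\nu(U,s)\le4\max\{1,2s/t\}^{d+1}$ for all $s\ge0$. For $j>8$ with $C_0j^2\le|U|$, Lemma 3.5 then gives

$$\sigma_{C_0j^2}(U)\ge\frac{t\,(j/8)^{1/(d+1)}}{2C_0(\log j)^2}.$$

Thus $\sigma_k(U)\ge t\,k^{1/(3d+3)}$ whenever $k_0(d)\le k\le|U|$.

Order the eigenvalues $\mu_k$ of $L_U$ by increasing real part, and take a Schur basis in that order. Applying (7) to the real and imaginary parts of its first $k$ vectors gives $b\sum_{l\le k}\operatorname{Re}\mu_l\ge\sum_{l\le k}\sigma_l(U)$. Consequently,

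$$\operatorname{Re}\mu_k\ge\sigma_{\lceil k/2\rceil}(U)/(2b).$$

Put $z_k=e^{-\mu_k/t}$, with $z_k=0$ for $k>|U|$. Lemma 3.4 gives $|z_1|\ge e^{-b}$. The preceding estimates provide $Q=Q(b,d)$ such that $\sum_{k>Q}|z_k|\le e^{-b}/2$. Hence

$$\sum_{k>Q}|z_k|^l\le2^{-l}|z_1|^l\qquad(l\ge1).$$

Choose $M=M(Q)$ so large that the right side of (11) is at least $2^{-M}$, and set $T=M+Q$. Apply (11) to the numbers $z_k/z_1$. For some $l$ with $M<l\le T$,

$$\big|\operatorname{tr}\exp(-lL_U/t)\big|\ge(2^{-M}-2^{-l})|z_1|^l\ge2^{-M-1}e^{-bT}=:c_0.$$

All these traces are nonnegative, because $\exp(-sL_U)=e^{-s}\exp(sP_U)$ has nonnegative entries for $s\ge0$. ∎

*Proposition 3.2:* Let $B_1,\dots,B_m$ be symmetric stochastic matrices with self-weights at least $\delta$, and suppose that the diagonal entries of $S=\sum_l(I-B_l)$ are at most $\Lambda$. Then, for every $\varepsilon>0$,

$$1-\operatorname{SLEM}(B_m\cdots B_1)\le C(\Lambda,\delta,\varepsilon)\,N^\varepsilon\,\sigma_2.$$

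*Proof:* If $\sigma_2=0$, all factors fix a common nonconstant vector and $g=0$. Assume therefore that $\sigma_2>0$.

*Step 1.* We show that

$$\min\{g,\sigma_k\}\le(16b^2)^k\sigma_2\qquad(2\le k\le N).\tag{13}$$

Suppose that $\sigma_{j+1}>16b^2\sigma_j$ for some $j\ge2$. Let $\Pi$ be the orthogonal projection onto the first $j$ eigenvectors of $S$. Put $s=4b\sigma_j$ and $G=s(sI+L)^{-1}$.

For a unit vector $u$, let $v=Gu$. Then $Lv=s(u-v)$, so $v'Lv\le s/4$. Inequalities (7) and (6), with $2/\kappa\le b$, give

$$\|(I-\Pi)v\|^2\le\frac{bs}{4\sigma_{j+1}}\le\frac1{16},\qquad\|\Pi(u-v)\|^2\le\frac{b\sigma_j}{4s}=\frac1{16}.$$

Therefore $\|G-\Pi\|<1/2$. The resolvent of $\Pi$ has norm at most $2$ on the circle $|z-1|=1/2$, so no matrix on the segment from $\Pi$ to $G$ has an eigenvalue on that circle. Thus $G$ has $j$ eigenvalues inside it.

Each such eigenvalue $z$ corresponds to an eigenvalue $s(1-z)/z$ of $L$, of modulus less than $s$. Since $j\ge2$, we conclude that $g\le4b\sigma_j$. Applying this to the first such $j<k$ proves (13). If there is no such $j$, (13) is immediate.

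*Step 2.* Fix an integer $d>1/\varepsilon$, and take $T$ and $c_0$ from Lemma 3.6. Put $j=\lceil8T/c_0\rceil$ and $k=C_0j^2$. These numbers depend only on $b$ and $d$. If $N<k$, then (6) with $w=v$ gives $g\le b\sigma_N$, and (13) finishes the proof.

Otherwise, put $t_0=C_0(\log j)^2\sigma_k$. By Lemma 3.5, $\nu(V,t_0)\ge4T/c_0$. Among the numbers $t=2^lt_0$ with $l\ge0$, choose one that maximizes $\nu(V,t)/t^d$, and write $p=\nu(V,t)$. Since $p\le N$, maximality gives

$$t\le N^{1/d}t_0,\qquad p\ge4T/c_0,\qquad\nu(V,2^lt)\le2^{ld}p\quad(l\ge0).$$

Take disjoint sets $U_1,\dots,U_p$ with $\sigma_1(U_a)\le t$. Since $\sum_a\nu(U_a,s)\le\nu(V,s)$ for every $s$,

$$\sum_{a=1}^p\sum_{l\ge0}2^{-l(d+1)}\nu(U_a,2^lt)\le2p.$$

At least $p/2$ of the sets therefore satisfy (12).

*Step 3.* Because $P$ is nonnegative, $\operatorname{tr}P^q\ge\sum_a\operatorname{tr}(P_{U_a})^q$ for every integer $q\ge0$. Lemma 3.6 now gives

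$$2T\le\frac{pc_0}2\le\sum_{l=1}^T\operatorname{tr}\exp(-lL/t)\le T\big(1+Ne^{-g/t}\big).$$

Hence $g\le t\log N\le C_0(\log j)^2N^{1/d}(\log N)\,\sigma_k$. Together with (13) and $1/d<\varepsilon$, this proves the claim. ∎

## IV. MAIN RESULTS—ERROR BOUNDS

We begin with the example. Give the edge $\{j,j+1\}$ of the path the weight $j/(j+1)$, and define

$$F_j=I-\frac j{j+1}(e_j-e_{j+1})(e_j-e_{j+1})',\qquad A_1=\prod_{j\text{ odd}}F_j,\qquad A_2=\prod_{j\text{ even}}F_j,$$

where $1\le j<N$. Both $A_1$ and $A_2$ are symmetric and stochastic, with self-weights at least $1/N$.

These weights occur in perfect shuffling [8]. Related mechanisms are relaxation schemes with zero spectral radius [9] and the damping $1/x$ for a vibrating string [10], which suggested the choice. The reordering argument below is the classical one for Coxeter elements. Its conclusion is observed for weight $1/2$ in [1, Sec. V-B].

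*Theorem 4.1:* Let $N\ge5$ and $m\ge2$. Let $A(k)$ equal $A_1$ or $A_2$ with probability $1/m$ each, and $I$ otherwise. Then $\tau\le15m$, and $\tau=4$ when $m=2$. For all $\alpha,\varphi>0$, there are scalar costs satisfying Assumption 2.2, a common initial point and an agent $i$ such that

$$\Delta_i\ge\frac{\alpha\varphi^2mN^3}{316}\ge\frac{\alpha\varphi^2N^3}{4740}\cdot\frac m{1-\eta}.$$

For $m=2$ and $N\ge160$, this error exceeds (1).

*Proof:* Apply $F_1,F_2,\dots,F_{N-1}$, in this order, to a vector $v$ with partial sums $s_j=v_1+\dots+v_j$. By induction, coordinate $j+1$ equals $s_{j+1}/(j+1)$ just after $F_j$ is applied. Only $F_j$ changes the $j$th partial sum. The whole sweep therefore acts by

$$s_j\mapsto\frac j{j+1}\,s_{j+1}\qquad(1\le j<N).$$

On $\mathbf 1^\perp$ we have $s_N=0$, and this map is nilpotent. Thus $F_{N-1}\cdots F_1$ and its transpose have SLEM zero.

Every ordering of the $F_j$ has the same characteristic polynomial. Indeed, suppose that an ordering contains the block $F_1\cdots F_j$. Rotate the product cyclically until this block comes first. The block commutes with every $F_l$ with $l\ge j+2$, so it can be moved right until it meets $F_{j+1}$. Neither operation changes the characteristic polynomial, and induction leads to $F_1\cdots F_{N-1}$. Hence

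$$\operatorname{SLEM}(A_1A_2)=\operatorname{SLEM}(A_2A_1)=0.$$

A window of length $m$ contains each of $A_1,A_2$ exactly once with probability $(1-1/m)(1-2/m)^{m-2}\ge1/(2e^2)$. Thus $\tau\le15m$. For $m=2$, the other two products have SLEM one, so $\eta=1/2$ and $\tau=4$.

Finally, $m(I-\bar A)$ is dominated by the Laplacian of the unweighted path. Therefore $\gamma\le\pi^2/(mN^2)\le1/N$, and Lemma 3.2 gives the lower bound, since $32\pi^2<316$. The last assertion follows from $N^3/158>12N^{3/2}+N/2$ for $N\ge160$. ∎

The next theorem shows that the example has the largest possible order.

*Theorem 4.2:* Under Assumptions 2.1 and 2.2, every agent satisfies

$$\Delta_i\le\alpha\varphi^2N\left[(N-1)\min\Big\{N-1,\frac2\kappa\Big\}\frac m{1-\eta}+\frac1\kappa\right].$$

In particular, if all self-weights are at least $1/N$, then $\Delta_i\le\alpha\varphi^2N^3m/(1-\eta)$.

*Proof:* Combine (4) with Proposition 3.1. For the second claim, use $1/\kappa\le N/2$, $\tau\ge1$ and $(N-1)^2+N/2\le N^2$. ∎

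With fixed self-weights and a fixed window, the exponent in (1) can instead be improved.

*Theorem 4.3:* Fix $m\ge1$, $0<\delta<1$ and $\varepsilon>0$. Under Assumptions 2.1 and 2.2, if all self-weights are at least $\delta$, then every agent satisfies

$$\Delta_i\le C(m,\delta,\varepsilon)\,\alpha\varphi^2N^{1+\varepsilon}\frac m{1-\eta}.$$

For every $N$, some instance in this class has an agent with $\Delta_i\ge\frac1{64}\alpha\varphi^2Nm/(1-\eta)$.

*Proof:* Apply Proposition 3.2 to each realization of the product, with $\Lambda=m$ and exponent $\varepsilon/2$. If $v$ is a unit eigenvector of $I-\bar A$ for $\gamma$, then $E\sigma_2\le E[v'Sv]=m\gamma$. Hence $1-\eta\le CN^{\varepsilon/2}m\gamma$. Substituting into (5), with $\kappa\ge2\delta$, proves the upper bound.

For the lower bound, take $A(k)=(1-\gamma)I+\gamma J$ with $\gamma=\min\{1-\delta,1/(2m)\}$. The self-weights are at least $\max\{\delta,\gamma\}$. Also $1-\eta=1-(1-\gamma)^m\ge m\gamma/2$, so $\tau\le2/\gamma$. Apply Lemma 3.2. ∎

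### A. Discussion of the Results

Theorem 4.1 concerns $\eta$ defined through eigenvalues, which is how [1] defines it. It does not contradict the version of (1) in which $\eta$ is replaced by $E\|A(m-1)\cdots A(0)-J\|$.

The failure does not require self-weights as small as $1/N$. Let $N=\ell s$ with $\ell\ge10$ and $s\ge2$. Build $A_1,A_2$ on $\ell$ agents, take their Kronecker products with the $s\times s$ matrix $(I+J)/2$, and draw the two results with equal probabilities. The self-weights are at least $1/(2\ell)$, and $\eta=5/8$ for $m=2$. Since $\gamma\le\pi^2/(2\ell^2)$, Lemma 3.2 gives an error of at least $\alpha\varphi^2N\ell^2/158$. Thus (1) fails once $\ell$ is a sufficiently large multiple of $N^{1/4}$.

The constant in Theorem 4.3 is very large. That theorem identifies the exponent, but it is not a practical numerical estimate.

## V. APPLICATION—GOSSIP PROTOCOLS

### A. Random Schedules

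The randomized and modified broadcast protocols simulated in [1] use positive semidefinite matrices, so $\kappa\ge1$. For every window length with $\eta<1$, Theorem 4.2 gives

$$\Delta_i\le2\alpha\varphi^2N^2\frac m{1-\eta}.$$

This is a valid eigenvalue-based guarantee for both protocols. Their windows must grow with $N$, so Theorem 4.3 does not give them a bound that is uniform in $N$.

### B. Periodic Schedules

Consider a connected graph with maximum degree $d_{\max}$ and algebraic connectivity $a$. Perform pairwise averaging once on every edge, in any order. Then $S$ is half the graph Laplacian, and Proposition 3.2 applies with $\delta=1/2$ and $\Lambda=d_{\max}/2$. The resulting sweep $P$ satisfies

$$1-\operatorname{SLEM}(P)\le C(d_{\max},\varepsilon)\,N^\varepsilon a.$$

Thus, on graphs of bounded degree, no ordering makes the eigenvalue gap polynomially larger than the algebraic connectivity. The same holds for arbitrary exchange weights bounded away from one. That restriction is necessary: the weights $j/(j+1)$ give gap $1$ on the path, where $a\le\pi^2/N^2$.

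## VI. CONCLUSION

We determined the power of $N$ that must accompany the eigenvalue criterion $m/(1-\eta)$ in two regimes. It is exactly $3$ when $m\ge2$ and the self-weights are at least $1/N$. It is $1+o(1)$ when $m$ and a lower bound on the self-weights are fixed. For fixed self-weights and unrestricted $m$, our results place it between $1$ and $2$, and we have not determined its value there.
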